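\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Four-period identification and estimation of dynamic fixed effects logit models with time effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dynamic fixed effects logit models with time dummies or a time trend are known to be point-identified and root-$N$ estimable from five periods, subject to rank conditions. This paper uses four periods, the initial one included, and assumes only that both initial states occur. The linear trend model is then point-identified and root-$N$ estimable for every parameter value and every distribution of the fixed effects. For a trend of any known shape, we find the necessary and sufficient condition under which identification is guaranteed. With time dummies, the identified set has at most two points and generically one. Estimation requires one quartic equation and a fixed number of linear systems. Counterexamples show that the number of periods, the assumption on the initial state, and the bound of two points cannot be improved.
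\end{abstract}

\section{INTRODUCTION}

The probit calculations of \citet{HT} produced very small identified regions for dynamic binary choice panels with time effects, and were read as evidence against point identification. For logit errors, \citet{K26} has recently obtained point identification and linear root-$N$ consistent estimators from five consecutive periods. His result rests on rank conditions that are assumed rather than derived from the model.

Four periods are enough for the logit model without time effects \citep{C85}, but the matching argument of \citet{HK} does not accommodate a trend or time dummies. Moment conditions that do accommodate them are due to \citet{K22} and \citet{HW25}; see also \citet{Dano}. With four periods there are two conditions for each initial state, and the question is whether they have a unique solution.

The closest earlier answers are partial. \citet[section 2.1.3]{HW21} show by convexity that, for a linear trend, the conditions from one initial state have at most two solutions. They remark that the other initial state supplies further conditions, and they report preliminary numerical evidence that the false solution is incompatible with any distribution of the fixed effects. \citet{DGKR} characterize the sharp identified set through a truncated moment problem and give numerical examples of point identification with time effects. Whether the four-period trend model is generically point-identified was left open there.\footnote{See footnote 34 of the 2025 version, as reported by \citet{K26}. Sufficient conditions for identification from four periods are available under restrictions on the variation of covariates: see \citet{HW25} and, for multinomial choice, \citet{DHW}.} For time dummies and a fixed initial state, \citet{Hahn} shows that root-$N$ estimation is impossible.

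We settle the question for the trend model and treat time dummies as well. If both initial states occur, the linear trend model is \emph{always} point-identified and root-$N$ estimable from four periods. This removes both the fifth period and the rank conditions from the trend result of \citet{K26}. If only one initial state occurs, identification fails on an open set of data distributions. With time dummies and both initial states, four periods leave at most two parameter values, and generically one. The main new tool is a sharp inequality that restricts the direction in which a false solution can lie.

Section \ref{s2} states the identification results and constructs the estimator. Section \ref{s3} gives the counterexamples, and section \ref{s4} concludes. Proofs are in the appendices.

\section{MOMENT CONDITIONS AND IDENTIFICATION}\label{s2}

Individuals $i=1,\ldots,N$ are independent and identically distributed, and $N\to\infty$. We observe binary outcomes $y_{i1},\ldots,y_{i4}$ with
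\begin{equation}\label{model}
\Pr(y_{it}=1\mid \eta_i,y_{i1},\ldots,y_{i,t-1})
=\frac{\exp(\eta_i+\gamma y_{i,t-1}+TD_t)}{1+\exp(\eta_i+\gamma y_{i,t-1}+TD_t)},\qquad t=2,3,4.
\end{equation}
The fixed effect $\eta_i$ absorbs the level of the time effects, so we set $TD_3=0$. Its distribution $F_j$ given $y_{i1}=j$ is an arbitrary distribution on $\mathbb R$.

\begin{assumption}\label{ass}
$0<\Pr(y_{i1}=1)<1$.
\end{assumption}

\noindent The rank conditions of \citet{K26} already require this of the first of his five periods, since otherwise his coefficient matrices have zero or repeated rows.

\subsection{Model with time dummies}

The parameter is $\theta=(\gamma,\rho,\sigma)\in\mathbb R^3$, where $\rho=\varDelta TD_3$ and $\sigma=\varDelta TD_4$. Put
\[
B=e^\gamma,\qquad s=e^\sigma,\qquad r_j=e^{\rho-j\gamma},\qquad R_j=Br_j,\qquad \tau=\tanh(\gamma/4).
\]
Let $p^j$ be the vector of the eight probabilities $p^j_{y_2y_3y_4}$ of $(y_{i2},y_{i3},y_{i4})$ given $y_{i1}=j$. Write $K_j=p^j_{100}+p^j_{101}+p^j_{110}$ and $L_j=p^j_{001}+p^j_{010}+p^j_{011}$. The moment conditions of \citet{K22}, in the form given by \citet{HW25}, are
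\begin{equation}\label{mc}
\begin{aligned}
a_j(\theta)&:=p^j_{010}/r_j+p^j_{011}/(sR_j)+s\,p^j_{110}-K_j=0,\\
b_j(\theta)&:=r_js\,p^j_{100}+R_j\,p^j_{101}+p^j_{001}/s-L_j=0,\qquad j=0,1.
\end{aligned}
\end{equation}
We collect the four functions in the vector $\psi(\theta)$.

From now on $\theta$ is the true value, and primes mark a competing value. The \emph{identified set} consists of all $\theta'$ that generate $(p^0,p^1)$ together with some $(F_0',F_1')$. Each of its elements solves (\ref{mc}). We call the true value \emph{regular} in a given model if it is the only solution of (\ref{mc}) in that model and the Jacobian of $\psi$ with respect to the free parameters has full column rank there. A regular value is point-identified.

\begin{theorem}\label{t1}
Let Assumption \ref{ass} hold in the model with time dummies.
\begin{enumerate}
\item[(i)] The system (\ref{mc}) has at most two solutions in $\mathbb R^3$.
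\item[(ii)] Any solution $\theta'\ne\theta$ has $\sigma'\ne\sigma$. If $\gamma=0$, it has $\rho'=\rho$. If $\gamma\neq0$, it satisfies
\begin{equation}\label{key}
0<\frac1\tau\,\frac{\rho'-\rho}{\sigma'-\sigma}
<\frac1\tau\,\frac{\tanh((\rho'-\rho)/4)}{\tanh((\sigma'-\sigma)/4)}\le1 .
\end{equation}
\item[(iii)] If $\gamma=0$ or $|\sigma|\ge|\gamma|$, then $\theta$ is point-identified for all $F_0$ and $F_1$.
\item[(iv)] Fix any $\theta$ with $\gamma\ne0$ and any $F_0$. As $F_1$ varies, $p^1$ ranges over a five-dimensional convex set, and $\theta$ is regular for Lebesgue-almost every $p^1$ in that set.
\end{enumerate}
\end{theorem}

Part (iv) excludes no parameter value with $\gamma\ne0$; the exceptional set concerns only the distribution of the fixed effects. The constant $\tau$ in part (ii) has a direct meaning: it is the largest effect, with its sign, that the lagged outcome can have on a choice probability.

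\subsection{Model with time trends}

Now let $\varDelta TD_t=\varphi\,\varDelta z_t$, where $z_t$ is a known sequence with $(\varDelta z_3,\varDelta z_4)\ne(0,0)$. The parameter is $(\gamma,\varphi)\in\mathbb R^2$. Define
\[
\lambda=\varDelta z_3/\varDelta z_4,\qquad\text{with $\lambda=\infty$ if $\varDelta z_4=0$.}
\]
Any two values of $\theta$ in this model that differ in $\varphi$ are separated in the direction $(\rho'-\rho)/(\sigma'-\sigma)=\lambda$. Comparing this with (\ref{key}) gives the main result.

\begin{theorem}\label{t2}
Let Assumption \ref{ass} hold and fix the true $\gamma$. The parameter $(\gamma,\varphi)$ is point-identified for all $\varphi$, $F_0$ and $F_1$ if and only if $\lambda$ does not lie strictly between $0$ and $\tanh(\gamma/4)$. If $\lambda$ lies outside the closed interval with these endpoints, then $(\gamma,\varphi)$ is regular for all $\varphi$, $F_0$ and $F_1$.
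\end{theorem}

\begin{corollary}\label{cor}
For the linear trend $z_t=t$, every $(\gamma,\varphi)\in\mathbb R^2$ is regular under Assumption \ref{ass}, whatever $F_0$ and $F_1$ are. With five periods, the same is true of the last four without any assumption on the initial state.
\end{corollary}

\begin{proof}
Here $\lambda=1>|\tanh(\gamma/4)|$. With five periods, $y_{i2}$ takes both values with positive probability and can serve as the initial state.
\end{proof}

The corollary includes $(\gamma,\varphi)=(0,0)$, which is excluded for the estimators recommended by \citet{K26}. Its conclusion holds whenever $|\varDelta z_3|\ge|\varDelta z_4|$, and hence for $z_t=\log t$ and $z_t=\sqrt t$. For $z_t=t^2$ we have $\lambda=5/7$, so identification is guaranteed exactly when $\gamma\le2\log6$. The case $\varDelta z_4=0$ is that of \citet{HK}.

\subsection{Estimation}

Both models have the form $\theta=H\vartheta$, where $H$ is a known matrix of full column rank. Like \citet{K26}, we look for equations that are linear in transformed parameters. With $A_j(s)=K_j-s\,p^j_{110}$ and $C_j(s)=L_j-p^j_{001}/s$, the system (\ref{mc}) is equivalent to
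\begin{equation}\label{lin}
X(s)\begin{bmatrix}1\\B\\r_0\\R_0\end{bmatrix}=0,\qquad
X(s)=\begin{bmatrix}
p^1_{011}/s&p^1_{010}&-A_1(s)&0\\
p^0_{011}/s&p^0_{010}&0&-A_0(s)\\
-C_0(s)&0&s\,p^0_{100}&p^0_{101}\\
0&-C_1(s)&s\,p^1_{100}&p^1_{101}
\end{bmatrix}.
\end{equation}
The function $Q(s)=s^2\det X(s)$ is a quartic polynomial. Hats indicate that probabilities are replaced by sample frequencies. The estimator $\hat\vartheta$ is computed as follows.

\begin{enumerate}
\item Find the four roots of $\hat Q$ and take their real parts.
\item At each positive value $s$ so obtained, solve the first three rows of (\ref{lin}), with $\hat X$ in place of $X$, for $B$, $r_0$ and $R_0$ as free unknowns. If the solution is unique and $B,r_0>0$, form the candidate $(H^\top H)^{-1}H^\top(\log B,\log r_0,\log s)^\top$.
\item Select a candidate $\vartheta$ with the smallest $\|\hat\psi(H\vartheta)\|$.
\item Apply three times the update $\vartheta\mapsto\vartheta-(\hat J^\top\hat W\hat J)^{-1}\hat J^\top\hat W\hat\psi(H\vartheta)$. Here $\hat J$ is the Jacobian of $\vartheta\mapsto\hat\psi(H\vartheta)$ at the current value, and $\hat W$ converges in probability to a positive definite matrix $W$.
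\end{enumerate}
If the procedure cannot be completed, set $\hat\vartheta=0$. Step 4 is the standard device of improving a slowly converging estimator by finitely many Newton steps \citep{Rob}.

\begin{theorem}\label{t3}
Let Assumption \ref{ass} hold, and let the true value $\vartheta_0$ be regular. Then
\[
\sqrt N(\hat\vartheta-\vartheta_0)\xrightarrow{d}
\mathrm N\bigl(0,\;(J^\top WJ)^{-1}J^\top W\Omega WJ(J^\top WJ)^{-1}\bigr),
\]
where $J$ is the population Jacobian at $\vartheta_0$ and $\Omega$ is the asymptotic covariance matrix of $\sqrt N\hat\psi(H\vartheta_0)$.
\end{theorem}

No compact parameter space or numerical optimization is needed. The theorem always applies to the linear trend model. It applies generically to the model with time dummies when $\gamma\ne0$.\footnote{When $\gamma=0$, the ratios in Lemma \ref{sign} estimate $\rho$ and $\sigma$ at the root-$N$ rate. Using them, with $\hat\gamma=0$, whenever the sample version of $\chi$ in that lemma is below $N^{-1/4}$ in absolute value covers this case too. All asymptotic statements in this paper are pointwise.}

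\section{COUNTEREXAMPLES}\label{s3}

\subsection{Model with time dummies}

\begin{proposition}\label{p1}
Let $\gamma\ne0$, and let $\lambda$ lie strictly between $0$ and $\tanh(\gamma/4)$. For every sufficiently small $\sigma>0$, there is a pair $(p^0,p^1)$ whose identified set is
\[
\{(\gamma,\lambda\sigma,\sigma),\ (\gamma,-\lambda\sigma,-\sigma)\}.
\]
\end{proposition}

Thus the bound in Theorem \ref{t1}(i) is attained for every $\gamma\ne0$, and the exceptional set in Theorem \ref{t1}(iv) can be nonempty. Since $\lambda$ can be arbitrarily close to $\tau$, the constant in (\ref{key}) is also sharp.

\subsection{Model with time trends}

\begin{proposition}\label{p2}
Let $z_t=t$ and $\Pr(y_{i1}=0)=1$. There is a nonempty open subset of the probability simplex such that every $p^0$ in it is generated by exactly two values of $(\gamma,\varphi)$. For any $0<\varphi\le\gamma$, the subset can be chosen so that its closure contains a vector generated by $(\gamma,\varphi)$ and normally distributed fixed effects.
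\end{proposition}

Hence Assumption \ref{ass} cannot be dropped, even for generic identification. In particular, moment inequalities do not always eliminate the false solution found by \citet{HW21}.

The next fact is essentially known \citep{C23,DGKR}. It is included to show that four periods are the minimum.

\begin{proposition}\label{p3}
Suppose that only $y_{i1},y_{i2},y_{i3}$ are observed, that $\gamma\ne0$, and that each $F_j$ has at least two support points. Then the identified set for $(\gamma,\rho)$ contains a neighborhood of the true value.
\end{proposition}

\section{DISCUSSION AND CONCLUSION}\label{s4}

\citet{K26} interprets the tiny four-period regions of \citet{HT} as a sign that logit regions shrink to a point once a fifth period is added. For the linear trend they do so already with four periods, provided that both initial states occur. With time dummies they contain at most two points. Theorems \ref{t1}(iv) and \ref{t3} also show that the impossibility result of \citet{Hahn} depends on holding the initial state fixed, as the count of moment conditions in \citet{HW21} suggests.

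The two initial states are useful together even though $F_0$ and $F_1$ are unrelated. One state involves the indices $\rho$ and $\rho+\gamma$, and the other involves $\rho-\gamma$ and $\rho$. A change in $\gamma$ therefore pushes the two pairs of equations in opposite directions, which allows it to be eliminated by inequalities.

Two questions remain. The condition in Theorem \ref{t1}(iii) is sufficient, and we have not found the exact set of $(\gamma,\sigma)$ at which the model with time dummies is identified for all distributions. We have also not studied the finite-sample behavior of the estimator.

\appendix
\section*{APPENDICES}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Derivation of basic identities}

We fix the initial state $j$ and omit it when no confusion arises. Following \citet{DGKR}, we put the choice probabilities over a common denominator. Let $u=e^{\eta}$ and
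\begin{align*}
&D=(1+u/r)(1+u)(1+Bu)(1+su)(1+sBu),\qquad \av{q}=\int q(u)\,\frac{u}{D}\,dF,\\
&f=(1+Bu)(1+su),\qquad g=(1+u)(1+sBu),\\
&d=(1+Bu)(1+sBu),\qquad h=(1+u)(1+su).
\end{align*}
Multiplying the transition probabilities in (\ref{model}) gives
\begin{equation}\label{rep}
\begin{aligned}
&p_{001}=s\av d,&&p_{010}=\av f,&&p_{011}=sB\av{uf},\\
&p_{100}=\av g/r,&&p_{101}=s\av{ug}/r,&&p_{110}=B\av{uh}/r,
\end{aligned}
\end{equation}
together with $p_{000}=\av{d/u}$ and $p_{111}=sB^2\av{u^2h}/r$. All eight are positive. The conditions (\ref{mc}) hold at the true value because
\[
(1+u)f-(1+su)g+(s-1)Buh=0,\qquad s(1+Bu)g-(1+sBu)f+(1-s)d=0 .
\]

\paragraph{Equations for a competing value.}
Put $x=s'/s$, $k=r/r'$ and $l=R/R'$. Subtracting the conditions at $\theta$ from those at $\theta'$ shows that $a(\theta')=0$ and $b(\theta')=0$ are equivalent, respectively, to
\begin{align}
&(k-1)\av f+(l-1)\av{uf}/x=(1-1/x)\bigl(\av{uf}-s'B\av{uh}\bigr),\label{A}\\
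&x(1/k-1)\av g+(1/l-1)B\av{ug}=(x-1)\bigl(\av d/s'-\av g\bigr).\label{B}
\end{align}
Let $w=u/(1+u)$ and $v=Bu/(1+Bu)$. A bar denotes the average under $\av\cdot$ with weight $(1+u)f=(1+Bu)h$; for example, $\bar w=\av{w(1+u)f}/\av{(1+u)f}$. A tilde denotes the average with weight $(1+Bu)g=(1+u)d$. After division by the total weights, (\ref{A}) and (\ref{B}) read
\begin{align}
&k(1-\bar w)+(l/x)\bar w-1+s(x-1)\bar v=0,\label{A2}\\
&(x/k)(1-\tilde v)+\tilde v/l-1-(x-1)(1-\tilde w)/(sx)=0.\label{B2}
\end{align}
For a direction $(\dot\gamma,\dot\rho,\dot\sigma)$, let $\xi=\dot\rho-j\dot\gamma$ and $\zeta=\xi+\dot\gamma$ be the derivatives of $\log r$ and $\log R$. The directional derivatives of $a$ and $b$ at $\theta$ vanish if and only if, respectively,
\begin{align}
&\xi(1-\bar w)+\zeta\bar w=\dot\sigma\,(s\bar v-\bar w),\label{A3}\\
&\xi(1-\tilde v)+\zeta\tilde v=\dot\sigma\,\bigl((1-\tilde w)/s-(1-\tilde v)\bigr).\label{B3}
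\end{align}

\paragraph{Reflection.}
The outcomes $1-y_{it}$ obey (\ref{model}) with parameter $(\gamma,-\rho,-\sigma)$ and fixed effect $-\eta_i-\gamma$. This transformation interchanges $a_j$ and $b_{1-j}$. It therefore maps solutions to solutions and identified sets to identified sets.

\begin{lemma}\label{order}
For any change in the parameter, there is an initial state for which the increments of $\log r_j$ and $\log R_j$ are both at least the increment of $\rho$. There is also one for which both are at most that increment. The same holds for directional derivatives.
\end{lemma}

\begin{proof}
The pair $(\log r_j,\log R_j)$ equals $(\rho,\rho+\gamma)$ for $j=0$ and $(\rho-\gamma,\rho)$ for $j=1$.
\end{proof}

\begin{lemma}\label{sign}
The number $\chi=\log\bigl(p^0_{011}p^0_{100}/(p^0_{010}p^0_{101})\bigr)$ has the sign of $\gamma$, and $|\chi-\gamma|<|\gamma|$ if $\gamma\ne0$. If $\gamma=0$, then $e^\rho=p^0_{010}/p^0_{100}$ and $e^\sigma=p^0_{001}/p^0_{010}$.
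\end{lemma}

\begin{proof}
By (\ref{rep}), $\chi-\gamma=\log(\av{uf}/\av{ug})-\log(\av f/\av g)$. We have $f/g=\pi(u)/\pi(su)$, where $\pi(u)=(1+Bu)/(1+u)$. If $\gamma\neq0$, then $\pi$ is monotone and lies strictly between $1$ and $B$. So $\log(f/g)$ takes all its values in $[0,|\gamma|)$ or all in $(-|\gamma|,0]$. Both logarithms above lie in that same interval, which gives $|\chi-\gamma|<|\gamma|$. If $\gamma=0$, then $f=g=d$ and the remaining claims follow from (\ref{rep}).
\end{proof}

We use the following classical consequence of Gauss quadrature \citep[chapter 9]{Sch}. If the $n\times n$ Hankel matrices $(m_{\mu+\nu})$ and $(m_{\mu+\nu+1})$, $0\le\mu,\nu<n$, are positive definite, then $m_0,\ldots,m_{2n-1}$ are the moments of a measure with $n$ atoms in $(0,\infty)$. Its use for dynamic logit models is due to \citet{DGKR}.

\begin{lemma}\label{real}
Let $\gamma\ne0$, and fix $j$.
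\begin{enumerate}
\item[(a)] The six polynomials in (\ref{rep}) span all polynomials of degree at most three. The functions $a(\theta)$ and $b(\theta)$ are linearly independent as linear forms in $p$.
\item[(b)] Let $p$ be generated by $\theta$ and a distribution with at least three support points. Let $p'$ be a probability vector at which $a(\theta')=b(\theta')=0$. If $(\theta',p')$ is close enough to $(\theta,p)$, then $p'$ is generated by $\theta'$ and some distribution $F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $B\ne1$, the polynomials $f,uf,uh$ span the multiples of $1+su$ of degree at most three. Likewise $g,ug,d$ span the multiples of $1+sBu$. These are distinct subspaces of dimension three. In the order $(001,010,011,100,101,110)$, the coefficient vectors of $a$ and $b$ are
\begin{equation}\label{vec}
\mathbf a=\bigl(0,\ 1/r,\ 1/(sR),\ -1,\ -1,\ s-1\bigr),\qquad
\mathbf b=\bigl(1/s-1,\ -1,\ -1,\ rs,\ R,\ 0\bigr).
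\end{equation}
They are proportional only if $s=1$ and $r=R$.

(b) Put $m_n=\int u^nD^{-1}dF$ for $n=0,\ldots,5$. Then $p=G(\theta)m$ for an $8\times6$ matrix $G$ that is continuous in $\theta$. By (a) and the formulas for $p_{000}$ and $p_{111}$, this matrix has rank six. Its column space is therefore the subspace defined by $a=b=0$. Consequently $p'=G(\theta')m'$ for some $m'$ close to $m$. The two $3\times3$ Hankel matrices of $m$ are positive definite, and so are those of $m'$. Take a measure on $(0,\infty)$ with moments $m'$ and multiply it by $D'$. The resulting measure generates $p'$, and its total mass is the sum of the entries of $p'$, which is one.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\paragraph{Part (i).}
We first prove the following claim. If $\theta^*$ solves (\ref{mc}), and $\theta'$ satisfies $\sigma'=\sigma^*$ and $\psi(\theta')\le0$ componentwise, then $\theta'=\theta^*$.

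Suppose $\rho'\ge\rho^*$. By Lemma \ref{order}, some $j$ has $r_j'\ge r_j^*$ and $R_j'\ge R_j^*$. For fixed $s$, the function $b_j$ is strictly increasing in $r_j$ and in $R_j$. So $b_j(\theta')\le0$ forces both inequalities to be equalities, and $\theta'=\theta^*$. If $\rho'\le\rho^*$, argue in the same way with $a_j$, which is strictly decreasing in both. This proves the claim.

In particular, distinct solutions have distinct values of $\sigma$. Each component of $\psi$ is strictly convex in $\theta$, being a constant plus a positive combination of the exponentials of three independent linear forms. Suppose there were three solutions, and order them by $\sigma$. Some strict convex combination of the outer two would have the same $\sigma$ as the middle one, and $\psi<0$ there. By the claim it would equal the middle solution, where $\psi=0$. This is a contradiction.

\paragraph{Part (ii).}
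Put $\alpha=\rho'-\rho$ and $\beta=\sigma'-\sigma$. We have just seen that $\beta\ne0$. By reflection we may assume $\beta>0$, so that $x=e^\beta>1$. Let $\kappa=e^\alpha$.

\emph{Step 1: eliminating $\gamma'$ and the distributions.} Define two functions of $u$, neither of which depends on $j$:
\begin{align*}
\Psi_a&=(1-w+w/x)/\kappa-1+s(x-1)v,\\
\Psi_b&=\kappa\bigl(x(1-v)+v\bigr)-1-(x-1)(1-w)/(sx).
\end{align*}
By Lemma \ref{order}, some initial state has $k,l\le1/\kappa$. For that state, (\ref{A2}) and (\ref{B2}) give $\bar\Psi_a\ge0\ge\tilde\Psi_b$. Some initial state has $k,l\ge1/\kappa$, and for it the inequalities are reversed. By continuity, $\Psi_a$ has a zero $u_1\in(0,\infty)$ and $\Psi_b$ has a zero $u_2\in(0,\infty)$. If $\kappa x\le1$, then $\Psi_a>0$ everywhere. Hence $\alpha>-\beta$.

Put $\Phi=sx\kappa$, and let subscripts on $v$ and $w$ denote evaluation at $u_1$ and $u_2$. The two equations rearrange to
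\begin{equation}\label{tt}
\Phi v_1-w_1=t_1:=\frac{x(\kappa-1)}{x-1},\qquad
\frac{1-w_2}{\Phi}-(1-v_2)=t_2:=\frac{\kappa-1}{\kappa(x-1)} .
\end{equation}

\emph{Step 2: the sign of $\alpha$.} Both $t_1$ and $t_2$ have the sign of $\alpha$, and $v-w$ has the sign of $\gamma$. If $\Phi\ge1$, then $t_1\ge v_1-w_1$ and $t_2\le v_2-w_2$. If $\Phi\le1$, both inequalities are reversed. In either case $\alpha$ has the sign of $\gamma$. In particular, $\alpha=0$ when $\gamma=0$. For the rest of the proof let $\gamma\ne0$, and let $\epsilon\in\{-1,1\}$ be its sign.

\emph{Step 3: the size of $\alpha$.} Define $\pi_1=1+(B-1)w_1$ and $\pi_2=1+(B-1)(1-v_2)$. Both lie strictly between $1$ and $B$. Moreover, $(B-1)v_1=B-B/\pi_1$ and $(B-1)(1-w_2)=B-B/\pi_2$. So (\ref{tt}) becomes
\[
(B-1)t_1=(\pi_1-1)\Bigl(\frac{\Phi B}{\pi_1}-1\Bigr),\qquad
(B-1)t_2=(\pi_2-1)\Bigl(\frac{B}{\Phi\pi_2}-1\Bigr).
\]
The left-hand sides are positive. Hence $\Phi B/\pi_1$ and $B/(\Phi\pi_2)$ lie on the same side of $1$ as $B$, and so do $\Phi B$ and $B/\Phi$. Write $\sqrt{\Phi B}=1+\epsilon e_1$ and $\sqrt{B/\Phi}=1+\epsilon e_2$. Then $e_n>0$, and $e_n<1$ if $\epsilon=-1$. The inequality $(c_1-1)(c_2-1)\le(\sqrt{c_1c_2}-1)^2$ for positive $c_1,c_2$ gives $e_n\ge\sqrt{(B-1)t_n}$ for $n=1,2$.

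Since $(1+\epsilon e_1)(1+\epsilon e_2)=B$, we have $|B-1|=e_1+e_2+\epsilon e_1e_2$. The right-hand side is nondecreasing in each $e_n$ on the range just described. Therefore
\[
|B-1|\ge\sqrt{|B-1|}\,\bigl(\sqrt{|t_1|}+\sqrt{|t_2|}\bigr)+\epsilon|B-1|\sqrt{t_1t_2}.
\]
Let $q=\sinh(\alpha/2)/\sinh(\beta/2)$. Then $t_1=q\sqrt{x\kappa}$ and $t_2=q/\sqrt{x\kappa}$, and the inequality reads
\[
\sqrt{|B-1|}\,(1-q)\ge2\sqrt{|q|}\,\cosh\bigl((\alpha+\beta)/4\bigr).
\]
Thus $q<1$, and with Step 1 we obtain $|\alpha|<\beta$. Now substitute
\[
1-q=2\cosh\bigl((\alpha+\beta)/4\bigr)\sinh\bigl((\beta-\alpha)/4\bigr)/\sinh(\beta/2)
\]
and square. With $\mu=\tanh(\alpha/4)/\tanh(\beta/4)\in(-1,1)$, the result is
\[
\frac{4|\tau|}{(1-\tau)^2}=|B-1|\ge\frac{|\sinh(\alpha/2)|\sinh(\beta/2)}{\sinh^2((\beta-\alpha)/4)}=\frac{4|\mu|}{(1-\mu)^2}.
\]
The numbers $\mu$ and $\tau$ have the same sign, and $\mu\mapsto\mu/(1-\mu)^2$ is increasing on $(-1,1)$. Hence $0<\mu/\tau\le1$. Finally, $|\alpha|/\beta<|\mu|$ because $0<|\alpha|<\beta$ and $\tanh$ is strictly concave on $[0,\infty)$. This proves (\ref{key}).

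\paragraph{Part (iii).}
Lemma \ref{sign} covers $\gamma=0$. Let $\gamma\ne0$. By reflection we may assume $\sigma\le-|\gamma|$, that is, $s\le\min(B,1/B)$. Suppose that $\theta'\neq\theta$ is in the identified set. Then $x\ne1$, and $\gamma'$ has the sign of $\gamma$ by Lemma \ref{sign}. The formulas (\ref{rep}) also hold for $\theta'$, with its own polynomials and measure, which we indicate by $\av\cdot'$. There are three cases.

\emph{Case $x<1$.} Here $s'<\min(B,1/B)$, so
\begin{align*}
uf-s'Buh&=u(1+su)\bigl[(1-s'B)+(1-s')Bu\bigr]>0,\\
d/s'-g&=(1+sBu)\bigl[(1/s'-1)+(B/s'-1)u\bigr]>0 .
\end{align*}
The right-hand sides of (\ref{A}) and (\ref{B}) are thus negative for both initial states. The first excludes $k,l\ge1$, and the second excludes $k,l\le1$. This contradicts Lemma \ref{order}.

\emph{Case $x>1$ and $\gamma>0$.} Part (ii) gives $\rho'>\rho$, so some initial state has $k,l<1$. For that state the left-hand side of (\ref{A}) is negative. On the other hand, $B'>1$ implies
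\[
rs\,\frac{\av{uf}}{\av{uh}}=\frac{p_{011}}{p_{110}}=r's'\,\frac{\av{uf}'}{\av{uh}'}>r's'.
\]
Hence $\av{uf}/\av{uh}>x/k>x\ge s'B$. The right-hand side of (\ref{A}) is then positive, a contradiction.

\emph{Case $x>1$ and $\gamma<0$.} Now $\rho'<\rho$, so some initial state has $k,l>1$. For that state put $M=\av{ug}/\av g=p_{101}/(s\,p_{100})$ and
\[
Z=x/k+BM/l=(x+B'M)/k .
\]
Then $Z<x+BM$. Under $\theta'$ we have $\av{ug}'/\av g'=M/x$, and the ratio $d/g$ equals $(1+B'u)/(1+u)$, which is convex because $B'<1$. Computing $p_{001}/p_{100}$ under both parameter values and applying Jensen's inequality yields
\[
\frac{\av d}{\av g}=\frac xk\,\frac{\av d'}{\av g'}\ge\frac xk\,\frac{x+B'M}{x+M}=\frac{xZ}{x+M}.
\]
Since $s\le B<1$, we have $s(x+M)<x+BM$. Equation (\ref{B}) therefore gives
\[
Z=1+BM+\frac{x-1}{sx}\,\frac{\av d}{\av g}>1+BM+\frac{(x-1)Z}{x+BM}.
\]
This rearranges to $Z>x+BM$, a contradiction.

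\paragraph{Part (iv).}
By Lemma \ref{real}, the attainable vectors $p^1$ form a convex set with nonempty interior in the five-dimensional affine space defined by $a_1(\theta)=b_1(\theta)=0$ and adding up. Deleting $p^1_{000}$ and $p^1_{111}$ maps this affine space onto the four-dimensional space $V=\{\mathbf a,\mathbf b\}^\perp$, where $\mathbf a$ and $\mathbf b$ are the vectors (\ref{vec}) for $j=1$. It suffices to show that regularity fails only on a null subset of $V$.

\emph{Step 1: if $s'\notin\{1,s\}$, then $\mathbf a,\mathbf b,\mathbf a',\mathbf b'$ are linearly independent.} Each of the two pairs is independent. Let $\mathbf c=(-m,c_1,c_2,c_3,c_4,n)$ lie in the span of both pairs; we show that $\mathbf c=0$. If $s=1$, the first pair gives $m=n=0$, and the second pair then gives $\mathbf c=0$.

If $s\ne1$, then $(s-1)\mathbf c=n\mathbf a+ms\mathbf b$. The four middle coordinates give
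\begin{align*}
n/r&=ms+c_1(s-1),& mrs^2&=n+c_3(s-1),\\
n/(sR)&=ms+c_2(s-1),& msR&=n+c_4(s-1).
\end{align*}
The same equations hold with $(r',R',s')$ in place of $(r,R,s)$. If $m=0$, the affine function $n+c_3(S-1)$ vanishes at $S=s$ and $S=s'$, so $n=0$. If $n=0$, the same argument for $mS+c_1(S-1)$ gives $m=0$. In both cases $\mathbf c=0$. Suppose $mn\ne0$. The equations
\begin{align*}
&\bigl(mS+c_1(S-1)\bigr)\bigl(n+c_3(S-1)\bigr)=mnS^2,\\
&\bigl(mS+c_2(S-1)\bigr)\bigl(n+c_4(S-1)\bigr)=mn
\end{align*}
have degree at most two and hold at the three points $S=1,s,s'$. They are therefore identities. In the first, both factors must be multiples of $S$, so $c_1=0$. In the second, both must be constant, so $c_4=0$. Then $msr=n=msR$, which contradicts $B\ne1$.

\emph{Step 2: uniqueness.} Let $\mathcal S$ be the set of $\theta'$ with $a_0(\theta')=b_0(\theta')=0$. It depends only on $p^0$ and is semialgebraic in the variables $(r_0',R_0',s')$. For fixed $s'$, the equation $b_0=0$ defines a line segment in $(r_0',R_0')$ on which $a_0$ is strictly convex. So $\mathcal S$ has at most two points for each $s'$, and its dimension is at most one.

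A second solution of (\ref{mc}) lies in $\mathcal S$ and has $s'\ne s$. By Step 1, each point of $\mathcal S$ with $s'\notin\{1,s\}$ is a solution only on a two-dimensional subspace of $V$. The union of these subspaces is the projection of a semialgebraic set of dimension at most three. Projections do not increase semialgebraic dimension \citep[section 2.8]{BCR}, so the union is null in $V$. At most two further points of $\mathcal S$ have $s'=1\ne s$. For them, $\mathbf a'$ is nonzero with zero first and last entries, so it is not in the span of $\mathbf a$ and $\mathbf b$. Each of these points is thus a solution only within a hyperplane of $V$.

\emph{Step 3: rank.} For $j=0$, the determinant of (\ref{A3})--(\ref{B3}) in $(\xi,\zeta)$ is a nonzero multiple of $B\av f\av{ug}-\av{uf}\av g$. It is nonzero because $\chi\ne2\gamma$ by Lemma \ref{sign}. So the Jacobian of $(a_0,b_0)$ has a one-dimensional kernel, spanned by a direction with $\dot\sigma=1$ that depends only on $\theta$ and $F_0$. The derivative of $a_1$ in that direction is
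\[
r_1^{-1}\bigl\langle(1+su)\bigl[sBu(1+u)-(1+Bu)(\xi+(\zeta+1)u)\bigr]\bigr\rangle ,
\]
with $\xi$, $\zeta$ and $\av\cdot$ taken for $j=1$. The square bracket does not vanish at $u=-1/B$. By Lemma \ref{real}(a), this derivative is a nonzero linear form on $V$. Off its kernel, the Jacobian of $\psi$ has rank three. \qed

\subsection{Proof of Theorem \ref{t2}}

Necessity follows from Proposition \ref{p1}, because both points there belong to the trend model with ratio $\lambda$.

For sufficiency, suppose that (\ref{mc}) has a second solution in the trend model. By Theorem \ref{t1}(ii), $\varDelta z_4\ne0$, and either $\lambda$ lies strictly between $0$ and $\tau$ or $\gamma=\lambda=0$. In the latter case Theorem \ref{t1}(iii) gives point identification. If $\lambda$ is outside the closed interval between $0$ and $\tau$, neither case can occur, and the solution is unique.

It remains to check the rank. Let $(\dot\gamma,\dot\rho,\dot\sigma)\ne0$ satisfy (\ref{A3})--(\ref{B3}) for both initial states. If $\dot\sigma=0$, choose by Lemma \ref{order} a state for which $\xi$ and $\zeta$ have the same weak sign. Then (\ref{A3}) forces $\xi=\zeta=0$, so the direction is zero. We may therefore take $\dot\sigma=1$.

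The left-hand sides of (\ref{A3})--(\ref{B3}) are weighted averages of $\xi$ and $\zeta$. By Lemma \ref{order}, they are at least $\dot\rho$ for one state and at most $\dot\rho$ for one state. By continuity there are $u_1,u_2\in(0,\infty)$ with
\[
\dot\rho=sv_1-w_1=(1-w_2)/s-(1-v_2).
\]
Whether $s\ge1$ or $s\le1$, it follows that $\dot\rho$ lies between $v_1-w_1$ and $v_2-w_2$. Now
\[
v-w=\frac{B-1}{1+B+1/u+Bu}
\]
lies between $0$ and $(B-1)/(1+\sqrt B)^2=\tau$. In the trend model, $\dot\sigma=1$ implies $\dot\rho=\lambda$. Hence the Jacobian has full column rank whenever $\lambda$ is outside the closed interval. \qed

\subsection{Proof of Theorem \ref{t3}}

The sample frequencies are root-$N$ consistent and asymptotically normal by Assumption \ref{ass}.

The first two columns of $X(s)$ are affine in $1/s$, and the last two are affine in $s$. So $Q$ is a polynomial of degree at most four. Its coefficient of $s^4$ is, up to sign,
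\[
L_0\,p^0_{110}\,\bigl(p^1_{010}p^1_{100}+L_1p^1_{110}\bigr)\ne0 .
\]
At the true $s$ we have $Q(s)=0$, and hence $\hat Q(s)=O_p(N^{-1/2})$. Factoring $\hat Q$ shows that one of its roots, and therefore the real part of that root, is within $O_p(N^{-1/8})$ of $s$.

At the true value, $A_0$ and $A_1$ are positive by (\ref{mc}). The linear system in step 2 thus has determinant
\[
sA_0\,p^1_{010}p^0_{100}+A_1\,p^0_{010}p^0_{101}>0 ,
\]
and its solution is locally a smooth function of $s$ and the probabilities. So, with probability tending to one, there is a candidate within $O_p(N^{-1/8})$ of $\vartheta_0$. The selected candidate $\tilde\vartheta$ therefore has $\|\hat\psi(H\tilde\vartheta)\|=O_p(N^{-1/8})$.

The bound $\|\hat\psi(\theta')\|\le1$ bounds each exponential term in (\ref{mc}) from above, uniformly over frequencies near the true probabilities. The terms for $j=0$ bound $\pm\sigma'$, $-\rho'$, $\rho'+\sigma'$, $\rho'+\gamma'$ and $-\rho'-\gamma'-\sigma'$. Hence $\tilde\vartheta$ lies in a fixed compact set with probability tending to one. On that set, $\hat\psi-\psi=O_p(N^{-1/2})$ uniformly, and regularity gives $\|\psi(H\vartheta)\|\ge c\|\vartheta-\vartheta_0\|$ for some $c>0$. Thus $\tilde\vartheta-\vartheta_0=O_p(N^{-1/8})$.

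By Taylor's theorem, one update of a consistent value $\vartheta$ produces $\vartheta^+$ with
\[
\vartheta^+-\vartheta_0=-(\hat J^\top\hat W\hat J)^{-1}\hat J^\top\hat W\hat\psi(H\vartheta_0)+O_p(\|\vartheta-\vartheta_0\|^2).
\]
The error is $O_p(N^{-1/4})$ after one update and $O_p(N^{-1/2})$ after two. In the third update the remainder is $O_p(N^{-1})$, and Slutsky's theorem gives the stated limit. \qed

\subsection{Construction of counterexamples}

\begin{proof}[Proof of Proposition \ref{p1}]
Fix $j$, and put $\omega=\sqrt B$ and $c=B^j/\omega$. In the order of (\ref{vec}), consider the vectors
\[
\Pi(\mu,\nu)=(\mu,\ 1,\ \nu,\ c\nu,\ c,\ c\mu).
\]
Let $\theta^\pm=(\gamma,\pm\lambda\sigma,\pm\sigma)$. Substitution of $\Pi(\mu,\nu)$ in (\ref{mc}) gives $a(\theta^\pm)=cE(\pm\sigma)$ and $b(\theta^\pm)=E(\mp\sigma)$, where
\[
E(\sigma)=\omega e^{-\lambda\sigma}+(\nu/\omega)e^{-(1+\lambda)\sigma}+\mu(e^\sigma-1)-1-\nu .
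\]
The equations $E(\sigma)+E(-\sigma)=0$ and $(E(\sigma)-E(-\sigma))/\sigma=0$ are linear in $(\mu,\nu)$. As $\sigma\to0$, they tend to the nonsingular system
\[
(1/\omega-1)\nu=1-\omega,\qquad \mu-(1+\lambda)\nu/\omega=\lambda\omega .
\]
So for small $\sigma$ they have a solution $(\mu_\sigma,\nu_\sigma)$, which tends to $(\mu_0,\omega)$ with $\mu_0=1+\lambda(1+\omega)$.

Next we generate a multiple of $\Pi(\mu_0,\omega)$ from the parameter $(\gamma,0,0)$. Put
\[
n_1=\lambda/(\omega-1/\omega),\qquad n_0=1-(1+\omega+1/\omega)n_1 .
\]
Since $\tau=(\omega-1)/(\omega+1)$, the hypothesis $0<\lambda/\tau<1$ is equivalent to $0<n_1<n_0$. Let $U=\omega u$. Take the law under which $\log U$ is normal with mean $0$ and variance $\log(n_0/n_1)$, and multiply it by $U^{-3/2}$. After rescaling, this measure has moments $(n_0,n_1,n_1,n_0)$ of orders $0,\ldots,3$ in $U$. Use it as the measure defining $\av\cdot$. At $s=1$ we have $1/r=c\omega$ and $f=g=1+(\omega+1/\omega)U+U^2$, so that
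\[
\av f=\av{Uf}=1,\qquad \av{(1+\omega U)^2}=\av{U(\omega+U)^2}=\mu_0 .
\]
The six expressions in (\ref{rep}) therefore equal $\Pi(\mu_0,\omega)$. Multiplying the measure by $D/u$ and normalizing gives a distribution $F_j$ with full support, whose six middle probabilities are a positive multiple of $\Pi(\mu_0,\omega)$.

Replace these six probabilities by the same multiple of $\Pi(\mu_\sigma,\nu_\sigma)$, and adjust $p_{000}$ to keep the sum equal to one. For small $\sigma$, Lemma \ref{real}(b) shows that the new vector is generated by $\theta^+$ and also by $\theta^-$. Do this for both initial states. By Theorem \ref{t1}(i), the identified set contains no other point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Here $j=0$ and $r=s=e^\varphi$. Solving $a=0$ and $b=0$ for the state dependence parameter at a trial value $\phi$ of the trend gives
\begin{align*}
\gamma_a(\phi)&=\log p_{011}-2\phi-\log(K-e^{-\phi}p_{010}-e^{\phi}p_{110}),\\
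\gamma_b(\phi)&=\log(L-e^{2\phi}p_{100}-e^{-\phi}p_{001})-\phi-\log p_{101}.
\end{align*}
The solutions correspond to the zeros of $\Gamma=\gamma_b-\gamma_a$, which is strictly concave on the interval where it is defined. This is essentially the argument of \citet{HW21} for at most two solutions.

Fix $0<\varphi\le\gamma$. Equations (\ref{A3})--(\ref{B3}) with $\xi=\dot\sigma=1$ show that the derivative of $\Gamma$ at the true value is
\[
\dot\Gamma(\varphi)=2+\frac{(1-\tilde w)/s-2}{\tilde v}+\frac{1-s\bar v}{\bar w}.
\]
Relative to $F$, the bar and tilde averages have the weights
\[
\frac{u}{(1+u/s)(1+sBu)}\qquad\text{and}\qquad\frac{u}{(1+u/s)(1+su)} .
\]
Let $F=\mathrm N(m,1)$ and apply dominated convergence. As $m\to\infty$, the four averages tend to one, so $\dot\Gamma(\varphi)\to1-s<0$. As $m\to-\infty$, they tend to zero and $\tilde v/\bar w\to B$. Hence
\[
\bar w\,\dot\Gamma(\varphi)\to(B-2+1/s)/B,
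\]
which is positive because $B\ge s>1$. By continuity, some $m$ gives $\dot\Gamma(\varphi)=0$. Let $p$ be the corresponding probability vector. For it, $\Gamma(\varphi)=0>\Gamma(\varphi\pm\varepsilon)$ for all small $\varepsilon>0$.

Consider the probability vectors in a small open neighborhood of $p$ for which $\Gamma(\varphi)>0>\Gamma(\varphi\pm\varepsilon)$. They form an open set. Its closure contains $p$, because moving mass from $p_{110}$ to $p_{000}$ lowers $\gamma_a(\varphi)$ and leaves $\gamma_b$ unchanged. For each vector in the set, $\Gamma$ has exactly two zeros, and both lie within $\varepsilon$ of $\varphi$. If $\varepsilon$ and the neighborhood are small enough, Lemma \ref{real}(b) applies to both solutions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
For each initial state, the four probabilities are the integrals of
\[
1+Bu,\qquad u(1+Bu),\qquad u(1+u)/r,\qquad Bu^2(1+u)/r
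\]
with respect to $dF/\bigl((1+u/r)(1+u)(1+Bu)\bigr)$. For $B\ne1$, these polynomials form a basis of the polynomials of degree at most three. Any $(\gamma',\rho')$ near the true value therefore reproduces the probabilities with four moments close to the true ones. The two $2\times2$ Hankel matrices remain positive definite, and a distribution $F'$ is obtained as in the proof of Lemma \ref{real}(b).
\end{proof}

\end{document}
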